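# Inner iterations lower the worst-case convergence rate of domain decomposition methods for sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

For least squares with an $\ell_1$ penalty, the thresholded Landweber iteration started at zero has objective error at most $\|u^*\|^2/n$, where $u^*$ is any minimizer. We ask whether Fornasier's sequential and parallel domain decomposition algorithms, with two subdomains and $L$ inner iterations on each, obey such a bound uniformly in the data, the regularization parameter and the dimension. Up to a constant they do so for $L=1$ and for exact local minimization. We show that they do not for any finite $L\ge2$. Over operators with $\|T\|^2<\gamma\le1$, the worst-case error then lies between multiples of $n^{-1+c_1s^4}$ and $n^{-1+c_2s^4}$, where $s=\min\{1,L\gamma\}$ and $c_1,c_2>0$ are absolute constants (our $c_1$ is very small). For $L\ge2$ we also construct finite-dimensional problems on which every accumulation point exceeds the Landweber limit in norm by any prescribed factor. If the penalty has positive weights tending to zero, the iterates can tend to infinity while the Landweber iteration converges.

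## 1. Introduction: inner iterations in sparse recovery

Let $\Lambda$ be a countable set, $\mathcal H$ a real Hilbert space, and $T:\ell_2(\Lambda)\to\mathcal H$ a linear operator with $\|T\|<1$. A sparse approximate solution of $Tu=g$ can be found by minimizing

$$\mathcal J(u)=\|g-Tu\|^2+\tau\|u\|_1,\qquad \tau>0. \tag{1}$$

Norms without a subscript are Hilbert space or operator norms. Let $\mathbb S_\tau$ denote soft thresholding at level $\tau/2$. The thresholded Landweber iteration

$$u^{n+1}=\mathbb S_\tau\big(u^n+T^*(g-Tu^n)\big) \tag{2}$$

converges in norm to a minimizer [7]. If $u^0=0$, then for every minimizer $u^*$ we have [2, 7]

$$\|u^n-u^*\|\le\|u^*\|,\qquad \mathcal J(u^n)-\mathcal J(u^*)\le\|u^*\|^2/n. \tag{3}$$

The parameter $\tau$ does not appear in these bounds. This matters in inverse problems, where $\tau$ tends to zero with the noise level.

To accelerate (2), Fornasier [8] split $\Lambda$ into two subdomains and applied several steps of (2) on each, either sequentially or in parallel. He proved that norm accumulation points exist and are minimizers. He conjectured that they coincide with the limit of (2), and he asked for an a priori estimate of the trade-off involved in choosing the number $L$ of inner iterations.

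General $O(1/n)$ estimates for block descent and Schwarz methods [3, 11, 14] involve the radius of a level set. For (1), the available bound on that radius is $\|g\|^2/\tau$. Park [12] characterizes the sharp contraction factor of successive corrections. Kamri *et al* [10] study finitely many sweeps in terms of the initial distance by numerical performance estimation, and prove a lower bound of order $1/n$.

For two blocks with a quadratic coupling, more is known. With one proximal step per block, the distance to a minimizer decreases in a suitable norm [1]. With one step or with exact local minimization, the rate $1/n$ holds in terms of the initial distance [5]. The closest work to ours is that of Chambolle, Tan and Vaiter [6], who allow several inner steps in a modified scheme which uses averages of the inner iterates. The algorithms of [8] use the last inner iterate.

Since $L=1$ and $L=\infty$ both behave well, one may expect (3) to persist, up to constants, for the algorithms of [8]. We show that it does not. Our results hold for both algorithms, with $u^0=0$ and the same $L$ on the two subdomains.

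1. For $L\ge2$ and $\|T\|^2<\gamma\le1$, the worst-case exponent falls short of $1$ by an amount of order $\min\{1,L\gamma\}^4$. The upper and lower bounds on this loss agree up to absolute constants (theorems 3.3 and 5.2). The exponent stays bounded away from zero (theorem 3.1).
2. For $L\ge2$, the accumulation points can be arbitrarily larger than the limit of (2) (theorem 6.1). Thus the conjecture above fails even up to a constant factor.
3. For $L\ge2$, the convergence theorems of [8] do not extend to positive weights tending to zero, even if $T$ is compact and a minimizer exists (corollary 6.2).

These are obstructions to uniform estimates. Our constant in the lower bound is tiny, and we make no claim about problems of practical size.

The cause is a rectifying effect. With $L\ge2$, a thresholded auxiliary variable makes a coefficient respond more readily to an upward force than to a downward one. The algorithms can then follow a discrete version of Barenblatt's equation $y_t=\Delta y+\eta|\Delta y|$. This equation is known for its anomalous exponents [9] and for generating a sublinear expectation [13], and we borrow both ideas. On a discrete cube with many time scales, its solutions can grow in $\ell_2$ like a power of time.

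Section 2 contains the algorithms and two descent lemmas, and section 3 the upper bounds. Section 4 analyzes the rectifying effect. We deduce the lower bound in section 5 and the results on limits in section 6.

## 2. The sequential and parallel algorithms

Let $\Lambda=\Lambda_1\cup\Lambda_2$ be a disjoint union, and write $u=(u_1,u_2)$ and $Tu=T_1u_1+T_2u_2$. For $\{i,j\}=\{1,2\}$, let $Q_i(u)$ be the result of $L$ steps

$$x\mapsto\mathbb S_\tau\big(x+T_i^*(g-T_ix-T_ju_j)\big)$$

starting from $x=u_i$. The *sequential* and *parallel* algorithms, (12) and (29) in [8], are respectively

$$u_1^{n+1}=Q_1(u_1^n,u_2^n),\qquad u_2^{n+1}=Q_2(u_1^{n+1},u_2^n), \tag{4}$$

$$u^{n+1}=\tfrac12\big(u^n+(Q_1(u^n),Q_2(u^n))\big). \tag{5}$$

We fix either one for the rest of the paper.

**Definition 1.** *For $0<\gamma\le1$, let $\mathcal E_n(L,\gamma)$ be the supremum of $\mathcal J(u^n)-\min\mathcal J$, with $u^0=0$, over all splittings and all problems (1) which satisfy $\|T\|^2<\gamma$ and have a minimizer of norm at most $1$. Put $s=\min\{1,L\gamma\}$.*

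Scaling $g$ and $\tau$ shows that $\mathcal J(u^n)-\mathcal J(u^*)\le\mathcal E_n\|u^*\|^2$ for any minimizer $u^*$.

We work with
$$F(u)=\tfrac12\|Tu-g\|^2+h_1(u_1)+h_2(u_2),$$
which equals $\mathcal J/2$ when $h_i=\frac\tau2\|\cdot\|_1$. The next two lemmas hold for any proper, convex, lower semicontinuous $h_i$, with proximal maps in place of $\mathbb S_\tau$, and for any starting point of finite energy. In sections 2 and 3, $C$ denotes absolute constants.

**Lemma 2.1.** *Let $G(x)=\frac12\|Bx-b\|^2+h(x)$ with $D=B^*B\le I$, and let $x_0,\dots,x_L$ be proximal gradient iterates with step one. Put $v_l=x_l-x_{l-1}$, $d=x_L-x_0$, $\Delta=G(x_0)-G(x_L)$, and*

$$W_0=\frac{I-D/2}{L},\qquad q=\sum_{l=1}^L\frac{l-1}{L}\Big(v_l-\frac dL\Big).$$

*Then $G(x_l)$ is nonincreasing, $\sum_l\|v_l\|^2\le2\Delta$, and*

$$\Delta\ge\langle W_0d,d\rangle+\frac{\|q\|^2}{2L},\qquad \|Bd\|^2+\|Bq\|^2\le C\Delta. \tag{6}$$

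*Moreover, for all $x$,*

$$G(x)\ge G(x_L)+\langle-W_0d+\tfrac12Dd+Dq,\,x-x_L\rangle+\tfrac12\|B(x-x_L)\|^2-2\Delta. \tag{7}$$

**Proof.** The optimality condition for a step is $-(I-D)v_l\in\partial G(x_l)$. Hence

$$G(x)\ge G(x_l)-\langle(I-D)v_l,x-x_l\rangle+\tfrac12\|B(x-x_l)\|^2. \tag{8}$$

Taking $x=x_{l-1}$ gives $G(x_{l-1})-G(x_l)\ge\langle(I-D/2)v_l,v_l\rangle$. This proves the first two claims, as well as

$$\Delta\ge\langle W_0d,d\rangle+\tfrac12\sum_l\|v_l-d/L\|^2 .$$

The first part of (6) follows by the Cauchy–Schwarz inequality.

The iteration map is nonexpansive, so $\|v_l\|$ is nonincreasing and $\|v_l\|\,\|x_l-x_0\|\le2\Delta$. Taking $x=x_0$ in (8) therefore gives $\|B(x_l-x_0)\|^2\le6\Delta$. The second part of (6) now follows from the identity

$$\frac1L\sum_{l=1}^L(x_L-x_l)=q+\frac{L-1}{2L}\,d. \tag{9}$$

To obtain (7), average (8) over $l$. Use (9), the inequality $G(x_l)\ge G(x_L)$, and

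$$\tfrac12\|B(x-x_l)\|^2\ge\tfrac12\|B(x-x_L)\|^2+\langle D(x_L-x_l),x-x_L\rangle.$$

The remaining term has modulus at most $\frac1L\sum_l\|v_l\|\,\|x_L-x_l\|\le\frac1L(\sum_l\|v_l\|)^2\le2\Delta$. □

Now put $A=T^*T$, $D_i=T_i^*T_i$, $D=\operatorname{diag}(D_1,D_2)$ and $W_0=(I-D/2)/L$. Define

$$\begin{aligned}
W&=W_0,& U&=\tfrac12D+\begin{pmatrix}0&T_1^*T_2\\0&0\end{pmatrix}&&\text{for (4)},\\
W&=2W_0+D-\tfrac12A,& U&=\tfrac12A&&\text{for (5)}.
\end{aligned}$$

In both cases $U+U^*=A$. Since $A\le2D$, we also have $W\ge I/(2L)$. Let $q^n$ consist of the two vectors $q$ of the outer step from $u^n$ to $u^{n+1}$, and write

$$t^n=u^{n+1}-u^n,\qquad \Delta_n=F(u^n)-F(u^{n+1}),\qquad \sigma_n=\|q^n\|^2/(4L).$$

**Lemma 2.2.** *We have*

$$\Delta_n\ge\langle Wt^n,t^n\rangle+\sigma_n,\qquad \langle Dt^n,t^n\rangle+\langle Dq^n,q^n\rangle\le C\Delta_n. \tag{10}$$

*In particular, $\|t^n\|^2\le2L\Delta_n$. For all $\delta\in\ell_2(\Lambda)$,*

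$$F(u^{n+1}+\delta)\ge F(u^{n+1})+\langle-Wt^n+Ut^n+Dq^n,\delta\rangle+\tfrac12\|T\delta\|^2-C\Delta_n. \tag{11}$$

**Proof.** Let $G_1,G_2$ be the local functionals, $d$ the pair of local displacements, and $\Delta'$ the sum of the local decreases.

For (4) we have $t^n=d$ and $\Delta_n=\Delta'$, so (10) follows from (6). Subtract the quadratic part of $G_i$ from both sides of (7), which gives an affine lower bound for $h_i$. Add these two bounds to the Taylor expansion of $\frac12\|Tu-g\|^2$ at $u^{n+1}$. After the first subdomain is treated, its partial gradient changes by $T_1^*T_2d_2$. This produces the off-diagonal entry of $U$, and (11) follows.

For (5) we have $t:=t^n=d/2$. We use the identity

$$F(u^n+p)-F(u^n)=\sum_i\big[G_i(u_i^n+p_i)-G_i(u_i^n)\big]+\tfrac12\langle(A-D)p,p\rangle. \tag{12}$$

For $p=t$, convexity of $h_i$ bounds the sum by $-\frac12\Delta'-\frac12\langle Dt,t\rangle$. Thus $\Delta_n\ge\frac12\Delta'+\langle(D-A/2)t,t\rangle$, which gives $\Delta'\le2\Delta_n$ and, by (6), also (10).

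Next take $p=t+\delta$ and apply (7), in which $x-x_L$ is the corresponding block of $\delta-t$. The term quadratic in $\delta$ is $\frac12\langle A\delta,\delta\rangle$. The coefficient of the linear term is

$$(-2W_0t+Dt+Dq^n)-Dt+(A-D)t=-Wt+Ut+Dq^n.$$

The other terms are $O(\Delta_n)$ by (10). □

## 3. Upper bounds

### 3.1. A rate valid for every number of inner iterations

Put $e_n=F(u^n)-\min F$ and $\|\delta\|_*^2=\|\delta\|^2/L+\langle D\delta,\delta\rangle$. By (10), the linear term in (11) has modulus at most $C\sqrt{\Delta_n}\|\delta\|_*$. So for every minimizer $u^*$,

$$e_{n+1}\le C\sqrt{\Delta_n}\,\big(\|u^{n+1}-u^*\|_*+\sqrt{\Delta_n}\big). \tag{13}$$

We need a second consequence of (11). Write $Ut=U_0t+T^*Xt$, where

- $U_0=\frac12\operatorname{diag}(D_1,-D_2)$ and $Xt=T_2t_2$ for (4);
- $U_0=0$ and $Xt=Tt/2$ for (5).

By (10), $\langle Xt^n,T\delta\rangle+\frac12\|T\delta\|^2\ge-C\Delta_n$. Suppose that the self-adjoint operator $V=W-U_0$ is nonnegative, and put $r_n^2=\langle V(u^n-u^*),u^n-u^*\rangle$. Then (11) with $\delta=u^*-u^{n+1}$ gives

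$$2e_{n+1}\le r_n^2-r_{n+1}^2+2\|Dq^n\|\,\|u^{n+1}-u^*\|+C\Delta_n. \tag{14}$$

Inequalities (13) and (14) hold for general $h_i$. For the rest of this section we are in the setting of definition 1. Optimality gives $\langle g-Tu^*,Tu^*\rangle=\frac\tau2\|u^*\|_1$, so $e_0=\frac12\|Tu^*\|^2\le\frac12$.

**Theorem 3.1.** *There is an absolute constant $\alpha>0$ such that $\mathcal E_n(L,\gamma)\le Cn^{-\alpha}$ for all $n,L\ge1$ and $0<\gamma\le1$. Moreover, $\mathcal E_n(1,\gamma)\le C/n$.*

**Proof.** Let $\rho_n=1+\sum_{j<n}\sqrt{\Delta_j}$, so that $\rho_{n+1}\le2\rho_n$. By (10) and (13), $e_{n+1}\le Q\sqrt{\Delta_n}\rho_{n+1}$ with an absolute constant $Q\ge1$. As long as $e_{n+1}>0$, Bernoulli's inequality gives

$$\frac{e_n}{e_{n+1}}\ge1+\frac{\sqrt{\Delta_n}}{2Q\rho_n}\ge\Big(\frac{\rho_{n+1}}{\rho_n}\Big)^{1/(2Q)}.$$

Thus $\rho_n\le e_n^{-2Q}$, and $\Delta_j\ge Q^{-2}e_n^{2+4Q}$ for $j<n$. Summing over $j$ proves the first claim with $\alpha=1/(2+4Q)$.

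For $L=1$ we have $q^n=0$, and $V$ equals $\operatorname{diag}(I-D_1,I)$ or $2I-A/2$. Summing (14) gives $ne_n\le C$. □

**Remark.** With exact local minimization, (6) and (7) hold with $W_0=D/2$ and $q=0$. Then (14) holds with $V=\operatorname{diag}(0,D_2)$ or $V=2D-A/2$, and the error is again at most $C/n$. For (4), this case and the case $L=1$ are known [5].

### 3.2. The loss in the exponent

The vector $q^n$ measures how far the inner iterates are from moving at constant velocity. The next lemma shows that on average $\sigma_n$ is only of order $s^2\Delta_n$.

**Lemma 3.2.** *Let $s\le1/4$ and $H=\lceil s^{-2}\rceil$. There is an absolute constant $C_1$ such that*

$$\sum_{j<n}(j+1)\sigma_j\le C_1s^2\sum_{j<n}e_j+H.$$

**Proof.** Apply (11) with $\delta=t^{n+1}+\dots+t^{n+H}$:

$$\sum_{j=n+1}^{n+H}\Delta_j\le\sum_{j=n+1}^{n+H}\langle Wt^n-Ut^n-Dq^n,t^j\rangle+C\Delta_n.$$

We have $\langle Ut^n,t^n\rangle\ge0$, $\|U\|\le2s/L$ and $\|Dq^n\|\le2s\sqrt{\sigma_n/L}$. Together with (10), these give

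$$\begin{aligned}
\langle Wt^n,t^j\rangle&\le\tfrac12(\Delta_n-\sigma_n)+\tfrac12\Delta_j-\|t^j-t^n\|^2/(4L),\\
-\langle Ut^n,t^j\rangle&\le\|Ut^n\|\,\|t^j-t^n\|\le\|t^j-t^n\|^2/(4L)+8s^2\Delta_n,\\
-\langle Dq^n,t^j\rangle&\le\tfrac14\sigma_n+8s^2\Delta_j.
\end{aligned}$$

Consequently

$$\sigma_n\le(2+Cs^2)\Delta_n-(2-32s^2)\,\frac{e_{n+1}-e_{n+H+1}}H.$$

By theorem 3.1, $e_n$ decreases to zero. Summing over $n\ge i$ therefore yields

$$\sum_{j\ge i}\sigma_j\le C_1s^2e_i+2(e_i-e_{i+H}).$$

Now sum over $0\le i<n$ and use $e_0\le1/2$. □

**Theorem 3.3** (upper bound). *There is an absolute constant $c_2$ such that*
$$\mathcal E_n(L,\gamma)\le C_s\,n^{-1+c_2s^4}$$
*for all $n,L\ge1$ and $0<\gamma\le1$, where $C_s$ depends only on $s$.*

**Proof.** Fix an absolute $s_0\in(0,1/4]$ with $16C_1s_0^4\le1/2$. For $s>s_0$ the claim is trivial once $c_2\ge s_0^{-4}$.

Let $s\le s_0$ and $\beta=16C_1s^4$. Then $I/(4L)\le V\le4I$, and

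$$2\|Dq^j\|\,\|u^{j+1}-u^*\|\le8s\sqrt{\sigma_j}\,r_{j+1}\le\frac{(j+1)\sigma_j}{C_1s^2}+\frac{\beta r_{j+1}^2}{j+1}.$$

Summing (14) and using lemma 3.2, we obtain

$$r_n^2+\sum_{j=1}^ne_j\le Z_n:=Z_0+\beta\sum_{j=1}^n\frac{r_j^2}j,$$

where $Z_0$ depends only on $s$. Hence $Z_n\le Z_{n-1}+\beta Z_n/n$, which implies $Z_n\le(1+2\beta/n)Z_{n-1}$. It follows that $ne_n\le Z_n\le3Z_0n^{2\beta}$. □

## 4. The rectifying effect of inner iterations

From now on $L\ge2$. Unless stated otherwise, the positive constants $c,C$ may depend on $L$ and $\gamma$, but on nothing else. Put

$$a=\frac{s}{10L}\le\frac\gamma{10},\qquad \psi(t)=\Big(\sum_{l=0}^{L-1}(1-t)^l\Big)^{-1}.$$

### 4.1. A single cell

Consider three scalar variables, with $(x,z)$ in the first subdomain and $y$ in the second. Write $w=x-y$. For a given force $\varphi\in\mathbb R$, apply the algorithm to

$$\tfrac a2\big(w^2+z^2-\tfrac12wz\big)+\varphi y,\qquad z\ge0.$$

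An outer step changes $p=(w,z)$ into a vector $\Theta(p,\varphi)$, and increases $y$ by an amount $Y(p,\varphi)$. Both maps are Lipschitz continuous.

**Lemma 4.1.** *The map $\Theta(\cdot,\varphi)$ is a contraction, uniformly in $\varphi$. Its fixed point $p(\varphi)$ is Lipschitz in $\varphi$, with $p(0)=0$, and*

$$Y(p(\varphi),\varphi)=-m\varphi+m\eta|\varphi|.$$

*Here $m>0$ and $\eta$ are independent of $\varphi$, and $s^2/(2\cdot10^6)\le\eta\le1/20$.*

**Proof.** The inner iterations on the first subdomain act on $p$ as $\Theta_1=(\Pi K)^L$, where

$$K=\begin{pmatrix}1-a&a/4\\a/4&1-a\end{pmatrix},\qquad \Pi(w,z)=(w,\max\{z,0\}).$$

Those on the second subdomain act as

$$\Theta_2(w,z)=\Big(w-\frac{a(w-z/4)-\varphi}{\psi(a)},\ z\Big).$$

Since $a/\psi(a)=1-(1-a)^L\le aL$, the Lipschitz constants of $\Theta_1$ and $\Theta_2$ are at most $e^{-3aL/4}$ and $1+aL/4$. We have $\Theta=\Theta_2\Theta_1$ for (4) and $\Theta=(\Theta_1+\Theta_2)/2$ for (5). Both are contractions because $0<aL\le1/10$. The stated properties of $p(\varphi)$ follow.

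Let $(\iota,\theta)=(1,1)$ for (4) and $(\iota,\theta)=(0,1/2)$ for (5). A point $p=(w,z)$ is fixed, with $Y=\theta d$, provided that

$$\Theta_1p=p+(d,0),\qquad \psi(a)d=a(w+\iota d-z/4)-\varphi. \tag{15}$$

We solve the first equation for each $d$.

If $d\ge0$, take $p=(-d\psi(a)/a,0)$. The projection keeps $z$ at zero during all inner steps, so the first equation holds. In this case $a(w-z/4)=-\psi(a)d$.

If $d\le0$, take $p=-d(I-K^L)^{-1}(1,0)^{\mathsf T}$. This vector is nonnegative by the Neumann series, so the projection never acts and the first equation holds. Also $(I-K)p=-d\,\psi(I-K)(1,0)^{\mathsf T}$. Diagonalizing $K$ gives

$$a(w-z/4)=-\bar\psi d,\qquad \bar\psi=\tfrac12\big(\psi(3a/4)+\psi(5a/4)\big).$$

The second equation in (15) now reads $\varphi=-R_-d$ for $d\ge0$ and $\varphi=-R_+d$ for $d\le0$, where

$$R_-=2\psi(a)-\iota a,\qquad R_+=R_-+\bar\psi-\psi(a).$$

On the interval $[0,1/(8L)]$, which contains $5a/4$, we have $1/L\le\psi\le8/(7L)$. Therefore $1.9/L\le R_\pm\le2.5/L$. This proves the formula for $Y$, with

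$$m(1\mp\eta)=\frac\theta{R_\pm},\qquad \eta=\frac{\bar\psi-\psi(a)}{R_++R_-}\le\frac1{20}.$$

On the same interval, $S=1/\psi$ satisfies $S\le L$, $|S'|\ge\frac7{16}L(L-1)$ and $S''\le\frac13L(L-1)^2$. Hence

$$\psi''=\frac{2S'^2-SS''}{S^3}\ge\frac{(L-1)^2}{24L}\ge\frac L{96}.$$

It follows that $\bar\psi-\psi(a)\ge\frac12(a/4)^2L/96=s^2/(307200L)$, which gives the lower bound for $\eta$. □

For $L=1$ the function $\psi$ is constant, and the effect disappears.

### 4.2. Coupled cells

Let $\Omega$ be a finite set, and let $M$ be a positive semidefinite matrix on $\mathbb R^\Omega$ with $\mu=\|M\|\le\gamma/4$. For $x,z,y\in\mathbb R^\Omega$ and $w=x-y$, put

$$\mathcal F(x,z,y)=\tfrac a2\big(\|w\|^2+\|z\|^2-\tfrac12\langle w,z\rangle\big)+\tfrac12\langle My,y\rangle. \tag{16}$$

The Hessian of $\mathcal F$ has norm at most $\gamma/2$. We run the algorithm on $\mathcal F$ under the constraint $z\ge0$, starting from $(f,0,f)$ for some $f\in\mathbb R^\Omega$.

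At all inner iterates, $\frac{3a}8\|w\|^2\le\mathcal F\le\mu\|f\|^2/2$. So before projection, each entry of the updated $z$ is at least $-a\|w\|/4\ge-\sqrt\mu\|f\|$. Consequently the iterates do not change if the constraint is replaced by the penalty

$$\pi\sum_{\xi\in\Omega}z(\xi)_-,\qquad \pi\ge\sqrt\mu\,\|f\|,\qquad t_-:=\max\{-t,0\}. \tag{17}$$

With the absolute value taken entrywise, define

$$\Phi(y)=y-mMy+m\eta|My|.$$

**Lemma 4.2.** *The errors $\zeta^j=y^{j+1}-\Phi(y^j)$ satisfy*

$$\sum_{j<n}\|\zeta^j\|\le C\mu\Big(\|f\|+\sum_{j<n}\|y^{j+1}-y^j\|\Big).$$

**Proof.** Let $(w,z)$ be the state seen by the second subdomain in step $j$. Its inner iterations produce the displacement $d=(y^{j+1}-y^j)/\theta$ determined by

$$\psi(aI+M)d=a(w-z/4)-My^j.$$

Thus each cell follows the recursion of section 4.1, with force given by the corresponding entry of

$$\varphi^j=My^j+\big(\psi(aI+M)-\psi(a)I\big)d.$$

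Since $\psi$ is smooth on $[0,1]$, we have $\|\varphi^j-My^j\|\le C\mu\|y^{j+1}-y^j\|$.

Put $b_j=\|(w^j,z^j)-p(My^j)\|$, where $p$ acts cell by cell. Let $\rho<1$ be the contraction constant in lemma 4.1. That lemma gives $b_0\le C\mu\|f\|$ and

$$b_{j+1}\le\rho b_j+C\mu\|y^{j+1}-y^j\|,\qquad \|\zeta^j\|\le Cb_j+C\mu\|y^{j+1}-y^j\|.$$

Summing these inequalities proves the claim. □

### 4.3. Growth on the discrete cube

Let $\Omega=\{-1,1\}^k$, with $k\ge1$ and coordinates $\xi_0,\dots,\xi_{k-1}$. Let $N_jy$ be half the difference between $y$ and its reflection in the $j$th coordinate. The $N_j$ are commuting orthogonal projections. Choose

$$\delta=\frac\eta{30},\qquad \varepsilon_j=32^j\varepsilon,\qquad 0<32^k\varepsilon\le\min\Big\{\frac1{20},\frac{m\gamma}4\Big\},\qquad 0\le\kappa\le\frac{\delta\varepsilon}{40},$$

and set

$$P=\exp\Big(-\sum_j\varepsilon_jN_j\Big),\qquad M=\frac{I-e^{-\kappa}P}m. \tag{18}$$

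The matrix $P$ is symmetric and stochastic, and $\mu\le32^k\varepsilon/m$. Both matrices $I-(1\pm\eta)mM$ have nonnegative entries, and $\Phi$ is the entrywise maximum of the two corresponding linear maps. Hence $\Phi$ and its powers are order preserving, positively homogeneous and subadditive.

Write $[y]=2^{-k/2}\sum_\xi y(\xi)$, so that $[y]\le\|y\|$. Put $\Gamma_n=\max_{\|y\|\le1}[\Phi^ny]$. Since $[Py]=[y]$, we have

$$[\Phi y]\ge e^{-\kappa}[y]. \tag{19}$$

The functional $y\mapsto[\Phi^ny]$ is sublinear, hence $\Gamma_n$-Lipschitz. Telescoping $[\Phi^{n-j}y^j]$ over $j$ gives, for the iterates of section 4.2,

$$[y^n]\ge[\Phi^nf]-\sum_{j<n}\Gamma_{n-j-1}\|\zeta^j\|. \tag{20}$$

**Lemma 4.3.** *Let $f_0(\xi)=\prod_j(1+\delta\xi_j)$ and $\chi=\eta^2/1800$. For $n\ge2/\varepsilon$,*

$$[\Phi^nf_0]\ge e^{\chi k-\kappa n}\|f_0\|.$$

**Proof.** For $t\ge0$ put $f_t=e^{-\kappa t}\prod_j(1+\delta e^{-\varepsilon_jt}\xi_j)>0$. Then $f_{i+1}=e^{-\kappa}Pf_i$, and so

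$$\Phi(f_i)=f_{i+1}\big(1+\eta\,|f_i/f_{i+1}-1|\big). \tag{21}$$

We compute

$$-t\,\partial_t\log f_t=\kappa t+\delta\sum_j\frac{\varepsilon_jt\,e^{-\varepsilon_jt}\,\xi_j}{1+\delta e^{-\varepsilon_jt}\xi_j}.$$

Let $t\in I_j:=[1/\varepsilon_j,2/\varepsilon_j]$. The $j$th summand has modulus at least $2e^{-2}/(1+\delta)>0.26$. The moduli of the others add up to at most

$$\frac1{1-\delta}\Big(\frac2{31}+\sum_{i\ge1}32^ie^{-32^i}\Big)<0.07.$$

Also $\kappa t\le\delta/20$. So for every $\xi$, the derivative $\partial_t\log f_t$ has constant sign on $I_j$ and modulus at least $\delta\varepsilon_j/20$.

It follows that $|f_i/f_{i+1}-1|\ge\delta\varepsilon_j/25$ on all of $\Omega$ whenever $[i,i+1]\subset I_j$. There are at least $0.9/\varepsilon_j$ such integers $i$, and

$$(1+\eta\delta\varepsilon_j/25)^{0.9/\varepsilon_j}\ge e^{\eta\delta/30}=e^{\delta^2}.$$

The $k$ intervals $I_j$ are disjoint and lie in $[0,n]$. Since $\Phi$ is order preserving and homogeneous, (21) gives $\Phi^nf_0\ge e^{k\delta^2}f_n$. To conclude, note that $[f_n]=2^{k/2}e^{-\kappa n}$, $\|f_0\|\le2^{k/2}e^{k\delta^2/2}$ and $\chi=\delta^2/2$. □

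## 5. On the worst-case rate

It remains to turn (16) into a problem of the form (1). We call

$$F(u)=\tfrac12\langle A(u-v),u-v\rangle+\sum_\lambda\pi_\lambda(\nu_\lambda u_\lambda)_- \tag{22}$$

a *one-sided problem* if the dimension is finite, $A\ge0$, $\|A\|<\gamma$, $\pi_\lambda\ge0$, $\nu_\lambda=\pm1$ and $\nu_\lambda v_\lambda\ge0$. Then $v$ is a minimizer and $F(v)=0$. We write $\pi\nu$ for the vector $(\pi_\lambda\nu_\lambda)_\lambda$. All iterations start from $0$.

**Lemma 5.1.**

*(i) Suppose that every $\pi_\lambda$ is a positive integer multiple of $\tau$, and that $\pi\nu\perp\ker A$. Then there are a finite-dimensional problem (1) and a linear isometry $J$ such that $\mathcal J(Ju)-\min\mathcal J=2F(u)$. The isometry maps the iterates of (2), (4) and (5) for $F$ to those for $\mathcal J$. Moreover, with $A^{-1/2}$ denoting the pseudo-inverse,*

$$\|T\|^2=\|A\|,\qquad g=A^{1/2}v+\tfrac12A^{-1/2}(\pi\nu).$$

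*(ii) Every one-sided problem satisfies $2F(u^n)\le\mathcal E_n(L,\gamma)\|v\|^2$.*

**Proof.** (i) Since $(\nu u)_-=(|u|-\nu u)/2$, we have

$$2F(u)=\|A^{1/2}u-g\|^2+\sum_\lambda\pi_\lambda|u_\lambda|+\text{const}.$$

Moving a linear term from the penalty to the smooth part does not change a proximal gradient step.

Write $\pi_\lambda=\tau k_\lambda$, and replace the index $\lambda$ by $k_\lambda^2$ copies in the same subdomain. Let $Ju$ equal $u_\lambda/k_\lambda$ on each copy, and put $T=A^{1/2}J^*$. Then $J$ is an isometry and $\tau\|Ju\|_1=\sum_\lambda\pi_\lambda|u_\lambda|$. Thresholding $Ju$ at level $\tau/2$ corresponds to thresholding $u_\lambda$ at level $\pi_\lambda/2$, so the iterates correspond. Finally, $JJ^*$ averages over copies and cannot increase $\mathcal J$. Hence $Jv$ is a minimizer.

(ii) Replace $A$ by $A+\tau I$ and $\pi_\lambda$ by $\tau(\lfloor\pi_\lambda/\tau\rfloor+1)$. For small $\tau$ this is a one-sided problem with the same $v$, and (i) gives the inequality for it. For fixed $n$, the value $F(u^n)$ depends continuously on $A$ and the weights. Let $\tau\to0$. □

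**Theorem 5.2** (lower bound). *Let $L\ge2$, $0<\gamma\le1$ and $c_1=10^{-17}$. There is $c=c(L,\gamma)>0$ such that*

$$\mathcal E_n(L,\gamma)\ge c\,n^{-1+c_1s^4}\qquad\text{for all }n\ge1.$$

**Proof.** Since $\mathcal E_n$ is nonincreasing, it suffices to consider large $n$. In (18) take

$$\varepsilon=\frac2n,\qquad \kappa=\frac\delta{20n},\qquad k=\Big\lfloor\frac{\log n}{2\log32}\Big\rfloor.$$

Then $32^k\varepsilon\le2n^{-1/2}$. So this choice is admissible, and $\mu\le Cn^{-1/2}$. Lemma 4.3 gives $\Gamma_n\ge e^{\chi k}/2$, and (19) gives $\Gamma_j\le2\Gamma_n$ for $j\le n$.

Choose a unit vector $f$ with $[\Phi^nf]=\Gamma_n$, and start from $(f,0,f)$. By lemma 2.2, $\sum_j\|y^{j+1}-y^j\|^2\le L\mu$. Lemma 4.2 then yields

$$\sum_{j<n}\|\zeta^j\|\le C\mu\,(1+\sqrt{n\mu})\le Cn^{-1/4}.$$

By (20), $\|y^n\|\ge\Gamma_n/2$ for large $n$. Since $M\ge m^{-1}(1-e^{-\kappa})I$, we obtain

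$$\mathcal F(x^n,z^n,y^n)\ge\frac cn\,\Gamma_n^2\ge c\,n^{-1+\chi/\log32}.$$

The lower bound on $\eta$ gives $\chi/\log32\ge c_1s^4$.

Replace the constraint by (17), and use the variable $u=(x-f,z,y-f)$. This is a one-sided problem started at $0$, with $v=-(f,0,f)$. On $z$ the signs are $+1$. On $x$ and $y$ the weights are zero, and we choose the signs to agree with those of $v$. Since $\|v\|^2=2$, lemma 5.1(ii) completes the proof. □

## 6. On the limit of the iterations

When minimizers are not unique, two algorithms can easily select different ones. For example, if $T$ consists of two equal columns, then (2) preserves their symmetry and (4) in general does not. One might still hope that the selected minimizers have comparable size.

**Theorem 6.1.** *Let $L\ge2$, $0<\gamma\le1$ and $R>0$. There is a finite-dimensional problem (1) with $\|T\|^2<\gamma$, $\|g\|\le1$ and $\tau\le1$, and a splitting, with the following property. From $u^0=0$, all iterates of (2) have norm at most $1$, whereas the domain decomposition iterates satisfy $\liminf_n\|u^n\|\ge R$.*

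**Proof.** Fix $k$ so large that $\Gamma:=e^{\chi k}/\sqrt{k+1}\ge12R+4$. Take $\kappa=0$ in (18), and let $\varepsilon$ be small. The constants $C_k$ may depend on $k$, but not on $\varepsilon$.

*Step 1: an indicator function as initial value.* The function $f_0$ is a positive combination $\sum_ib_i\mathbf 1_{S_i}$ of the indicators of its $k+1$ level sets, and $\sum_ib_i\|\mathbf 1_{S_i}\|\le\sqrt{k+1}\|f_0\|$. Apply lemma 4.3 at time $\lceil2/\varepsilon\rceil$, and use sublinearity and (19). We find a nonempty proper subset $S\subset\Omega$ such that $f=\mathbf 1_S$ satisfies

$$[\Phi^nf]\ge\Gamma\|f\|\qquad\text{for all }n\ge2/\varepsilon.$$

The map $\Phi$ preserves order and fixes constants. Hence $\Gamma_j\le2^{k/2}$ for all $j$. Likewise $\Gamma\|f\|\le2^{k/2}$, because $f\le\mathbf 1$.

*Step 2: the limit for (16).* The minimizers of $\mathcal F$ form the line $Z$ spanned by $o=(\mathbf 1,0,\mathbf 1)$. The smallest nonzero eigenvalue of $M$ is $(1-e^{-\varepsilon})/m$, so $\mathcal F\ge c\,\varepsilon\operatorname{dist}(\cdot,Z)^2$. Applying (13) with the nearest minimizer gives $e_n\le C\Delta_n/\varepsilon$. As in the usual Łojasiewicz argument (see [4]), it follows that

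$$\|t^n\|\le C\sqrt{\Delta_n}\le C\varepsilon^{-1/2}\big(\sqrt{e_n}-\sqrt{e_{n+1}}\big).$$

Thus, from any starting point with $z\ge0$,

$$\sum_n\|t^n\|\le C\sqrt{e_0/\varepsilon}. \tag{23}$$

From $(f,0,f)$ this sum is at most $C_k\|f\|$. So the iterates converge to a point $b_\infty o$, and lemma 4.2 gives $\sum_j\|\zeta^j\|\le C_k\varepsilon\|f\|$. For small $\varepsilon$, (20) implies $2^{k/2}b_\infty\ge(\Gamma-1)\|f\|$. Consequently

$$b_*:=\tfrac12\,2^{-k/2}\,\Gamma\|f\|\quad\text{satisfies}\quad 0<b_*\le\tfrac12,\qquad b_*<b_\infty.$$

*Step 3: passage to (1).* Use the variable $u=(x-f,z,y-f)$ and put $v=-(f,0,f)$. Let $F_\tau$ be the one-sided problem with quadratic part $\mathcal F$ and the following signs and weights:

- on $x(\xi)$ and $y(\xi)$ with $\xi\in S$, sign $-1$ and weight $\tau|\Omega\setminus S|$;
- on $x(\xi)$ and $y(\xi)$ with $\xi\notin S$, sign $+1$ and weight $\tau|S|$;
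- on $z(\xi)$, sign $+1$ and weight $\tau\lceil\sqrt\mu\|f\|/\tau\rceil$.

Then $\pi\nu\perp o$, so lemma 5.1(i) applies. Since $\langle Au,u\rangle\ge\frac{3a}4\|z\|^2$, the formula for $g$ gives

$$\limsup_{\tau\to0}\|g\|\le C_k\sqrt\varepsilon\,\|f\|.$$

We now fix $\varepsilon$ so small that step 2 holds and $\|g\|\le\|f\|$ for all small $\tau$.

The penalties on $x$ and $y$ vanish when all their entries lie in $[0,1]$, and in particular at the starting point. The argument for (17) shows that $z\ge0$ along the iteration for $F_\tau$.

*Step 4: the perturbed iterates stay far away.* Let $\vartheta>0$ be small. By step 2, there is a time $n_1$ at which $\mathcal F<\vartheta$ and the arithmetic mean of $y$ exceeds $b_*$. For small $\tau$, continuity gives the same two inequalities for the iteration for $F_\tau$, with $F_\tau$ in place of $\mathcal F$.

From time $n_1$ on, that iteration has steps of size $O(\sqrt\vartheta)$ and stays within $O(\sqrt\vartheta)$ of $Z$, in the coordinates $(x,z,y)$. The implied constants are independent of $\vartheta$ and $\tau$.

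Suppose that the mean of $y$ later falls to $b_*$ or below. At the first such time, the iterate is within $O(\sqrt\vartheta)$ of $b_*o$. Start the iteration for (16) from this iterate. By (23) and lemma 2.1, it remains within $O(\sqrt\vartheta)$ of $b_*o$, together with all its inner iterates. For small $\vartheta$, all entries of $x$ and $y$ therefore stay in $(b_*/2,1)$. There the proximal maps of the added penalties on $x$ and $y$ are the identity, so the two iterations coincide from that time on.

In every case, the mean of $y$ is at least $b_*/2$ for all $n\ge n_1$. Hence

$$\|u^n\|\ge\tfrac12\,2^{k/2}b_*-\|f\|=(\Gamma/4-1)\|f\|\ge3R\|f\|.$$

By (3), the iterates of (2) have norm at most $2\|v\|\le3\|f\|$. Dividing $g$ and $\tau$ by $3\|f\|$ completes the proof. □

For a fixed problem (1), the penalty keeps the iterates bounded. The next result shows that for $L\ge2$ the existence of a minimizer cannot replace this coercivity.

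**Corollary 6.2.** *Let $L\ge2$. There are a compact operator $T$ with $\|T\|<1$, data $g$, a splitting, and positive weights $\tau_\lambda\to0$, such that for*

$$\|g-Tu\|^2+\sum_\lambda\tau_\lambda|u_\lambda|$$

*the following holds. From $u^0=0$, and with thresholds $\tau_\lambda/2$, iteration (2) converges in norm to a minimizer, whereas the domain decomposition iterates satisfy $\|u^n\|\to\infty$.*

**Proof.** For $j\ge1$, take the problem of theorem 6.1 with $\gamma=1/(j+1)$ and $R=4^j$, and multiply its $g$ and $\tau$ by $2^{-j}$. Form the direct sum of these problems. The resulting operator is compact, the data are square summable, and the weights tend to zero.

All the algorithms act separately on the summands. On the $j$th summand, the iterates of (2) are bounded by $2^{-j}$ and converge to a minimizer. By dominated convergence, the full sequence converges in norm to a minimizer. For the domain decomposition iterates, $\liminf_n\|u^n\|\ge2^j$ for every $j$. □

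**Remark.** For $L=1$ and $\|T\|<1$, the operator $V$ in (14) is positive definite. The iterates then stay bounded for arbitrary nonnegative weights whenever a minimizer exists. So the hypothesis $L\ge2$ in corollary 6.2 is necessary, as it is in theorem 5.2.
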